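# On the Width at Which Bayesian ReLU Networks Conform to Their Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight marginals of overparametrized Bayesian neural networks tend to resemble the prior. We determine how much overparametrization this takes for the exact posterior of a two-layer ReLU network with an isotropic Gaussian prior and $n$ Gaussian inputs of fixed dimension $p\ge5$. Among widths $M\ge n$, prior conformity sets in discontinuously at
$$M=\frac{p-4}{2(p-1)}\,\kappa_p\,n\log n,$$
for all labels of bounded mean square. The constant $\kappa_p$ is the value of an extremal problem for pairs of spherical sets without orthogonal vectors. Below this width, the neuron directions retreat to a proper subset of the sphere. When $M$ is proportional to $n$, nearly all of them lie in a bounded number of caps of radius $O(1/\log n)$.

## 1 INTRODUCTION

Posterior samples of wide Bayesian neural networks (BNNs) often have low-dimensional marginals that look Gaussian. Kobialka et al. (2026) name this effect *prior conformity* and attribute it to redundancy. In a Laplace approximation, they show that the posterior has the prior's covariance on the kernel of the network's Jacobian. This kernel has codimension at most $n$, which suggests that conformity should hold once the width is much larger than the sample size.

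That argument is local, and it leaves several questions about the exact posterior. *Does it suffice that almost every direction is likelihood-flat? If not, which width does suffice? What does the posterior look like below that width?*

We answer these questions for two-layer ReLU networks. The obstruction is collective: by aligning with each other, the neurons can make the features linear on part of the data, and the posterior rewards the resulting loss of rank.

**Our Contributions.** We

- locate the critical width $\alpha_*n\log n$, with matching constants in the upper and lower bound (Theorem 1);
- compute the limiting evidence and the limiting distribution of neuron directions at this scale, and show that the transition is discontinuous (Theorem 2, Corollary 1);
- prove that at widths $n\le M\ll n\log n$ the directions condense into boundedly many shrinking caps (Theorem 3).

The lower bound holds even when a single neuron generates the labels.

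## 2 RELATED LITERATURE

**Overparametrized Posteriors.** Besides their Laplace argument, Kobialka et al. (2026) describe weight splitting near minimum-norm interpolants, an analysis continued by Rügamer (2026). For fixed data, Hron et al. (2020, 2022) identify infinite-width posteriors in function space and, after a reparametrization, in weight space. Tiwary et al. (2026) show that the log-Sobolev constant of a smooth two-layer classifier approaches that of the prior when $M\gg n^2$. None of these works gives a necessary width for prior conformity.

**Transitions and Condensation.** Statistical physics predicts first-order transitions in BNNs when neurons specialize to the target (Rubin et al., 2024). Closest to our phenomenon, Baglioni et al. (2026) find that a few units leave an otherwise prior-like layer. Those transitions are driven by the labels. Ours is driven by the Occam factor of MacKay (1992) and involves almost all neurons. Alignment of neurons under gradient training is studied by Luo et al. (2021).

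**Orthogonality on the Sphere.** Our extremal problem is a two-set version of a question of Witsenhausen (1974), the subject of the double cap conjecture (Kalai, 2015). We adapt the compactness and density-point arguments of DeCorte and Pikhurko (2016). We also borrow the ridgelet Plancherel computation of Candès (1999), the operator estimate of Rudelson (1999), and the entropy argument for marginals of Csiszár (1984).

## 3 THE INTERPLAY BETWEEN WIDTH AND ORTHOGONALITY

**Setup and Notation.** Fix $p\ge5$ and put $d=p-1$. Let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^p$, and let $\gamma=\mathcal N(0,I_p)$. The inputs $x_1,\dots,x_n$ are i.i.d. from $\gamma$. The labels are arbitrary, and may depend on the inputs, subject to $|y|^2\le C_0n$. "With high probability" (whp) refers to the inputs as $n\to\infty$.

The network is
$$f(x)=\sum_{m=1}^M a_m\,\phi(w_m\cdot x),\qquad \phi(v)=\max(v,0),$$
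with $M=M_n\ge n$ and a Gaussian likelihood of fixed variance $\sigma^2$. The priors are independent, with $w_m\sim\mathcal N(0,\tau^2I_p)$ and $a_m\sim\mathcal N(0,\tau^2M^{-s})$ for fixed $\tau>0$ and $s\ge0$. The choice $s=0$ is the isotropic prior of Kobialka et al. We assume
$$\theta:=\tfrac12\left(1-s-\tfrac3d\right)>0 .$$
For $s=0$, this gives $\theta=(p-4)/(2(p-1))$.

From now on, weights are divided by their prior standard deviations and labels by $\sigma$. Put $b=\tau^2M^{-s/2}/\sigma$ and $\psi(w)=(\phi(w\cdot x_i))_{i\le n}$. Let $\Phi$ be the $n\times M$ matrix with columns $\psi(w_m)$. The posterior $\pi$ has density proportional to $\exp(-|b\Phi a-y|^2/2)$ with respect to the prior. Integrating out $a$ gives $W=(w_m)_m$ the density $H/Z$, where
$$H(W)=\det(I+b^2\Phi\Phi^\top)^{-1/2}\exp\!\left(-\tfrac12y^\top(I+b^2\Phi\Phi^\top)^{-1}y\right),\qquad Z=\mathbb E_{\rm prior}H. \tag{1}$$
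The exponential factor lies in $[e^{-Cn},1]$. We write $u_m=w_m/|w_m|$ for the directions and $\hat\nu$ for their empirical distribution.

**Definition 1 (Prior conformity).** The posterior *conforms to the prior* if, for every fixed $j$, the total variation distance between the posterior and prior laws of $(w_m,a_m)_{m\le j}$ tends to zero in probability.

### 3.1 An Instructive Example

Let $e$ be the first coordinate vector. For $0<\vartheta<\pi/2$, consider the double caps
$$S_\vartheta=\{u:|u\cdot e|>\cos\vartheta\},\qquad Y_\vartheta=\{x:|x\cdot e|>\sin\vartheta\}.$$
No vector of $S_\vartheta$ is orthogonal to a vector of $Y_\vartheta$. On inputs with direction in $Y_\vartheta$, a neuron with direction in $S_\vartheta$ has one of only two activation patterns. If all neurons lie in $S_\vartheta$, the corresponding rows of $\Phi$ therefore have rank at most $2p$, however large $M$ is.

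**The Bayesian Perspective.** Confining the neurons costs $M\log(1/\mu(S_\vartheta))$ in log prior probability. It removes about $n\mu(Y_\vartheta)$ nonzero eigenvalues from $b^2\Phi\Phi^\top$. At near-linear width, each turns out to be worth $\theta\log n$ in (1). The two effects balance at $M\asymp n\log n$. The main task is to prove that no other way of reducing the determinant does better than avoiding orthogonality.

### 3.2 The Geometric Constant

**Definition 2 (Free pairs).** Borel sets $S,Y\subset\mathbb S$ with $\mu(S)>0$ form a *free pair* if $u\cdot x\ne0$ for all $u\in S$ and $x\in Y$. Define
$$\kappa_p=\sup\left\{\frac{\mu(Y)}{\log(1/\mu(S))}:(S,Y)\text{ free},\ \mu(S)<1\right\},\qquad \alpha_*=\theta\kappa_p .$$

**Proposition 1.** *Every free pair satisfies $\mu(S)\le(1-\mu(Y))^d$ and $\mu(Y)\le(1-\mu(S))^d$. Moreover,*
$$0<\sup_\vartheta\frac{\mu(Y_\vartheta)}{\log(1/\mu(S_\vartheta))}\le\kappa_p\le\frac1{p-1}, \tag{2}$$
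*and the supremum over $\vartheta$ is at least $(2-o(1))/(p\log p)$ as $p\to\infty$.*

*Remark 1.* If double caps maximize $\mu(Y)$ at given $\mu(S)$, then $\kappa_p$ equals the one-dimensional supremum in (2). A recent preprint of Ibiapina et al. (2026) announces a sharp inequality of this kind. We have not checked it, and none of our theorems depends on it.

## 4 TWO-LAYER RELU POSTERIORS

### 4.1 The Critical Width

**Theorem 1.** *Let $M\ge n$ and $M/(n\log n)\to\alpha\in[0,\infty]$.*

1. *If $\alpha>\alpha_*$, the posterior conforms to the prior.*
2. *If $\alpha<\alpha_*$, there is $c>0$ such that whp the posterior law of $(u_1,u_2)$ has total variation distance at least $c$ from $\mu\otimes\mu$.*
3. *If $M/n\to\infty$, the posterior law of any fixed number of output weights approaches their prior law in total variation, for every $\alpha$.*

Thus conformity can fail although the kernel of the Jacobian has a $1-o(1)$ fraction of the full dimension. By part 3, the failure does not come from switching neurons off.

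*Remark 2.* The assumption $\theta>0$ is needed. If $\theta\le0$, conformity holds for every $\alpha>0$ (Appendix B.7).

### 4.2 The Posterior at the Critical Scale

For a free pair and $0<\alpha<\infty$, define
$$J_\alpha(S,Y)=\log\frac1{\mu(S)}+\frac\theta\alpha\,(1-\mu(Y)),\qquad F(\alpha)=\inf_{(S,Y)\text{ free}}J_\alpha(S,Y).$$
Write $\mu_S=\mu(\cdot\mid S)$. Let $\mathcal O_\alpha$ be the set of measures $\mu_S$ that come from minimizing pairs, and let $\mathcal W_1$ be the Wasserstein distance.

**Theorem 2.** *Let $M/(n\log n)\to\alpha\in(0,\infty)$. The set $\mathcal O_\alpha$ is nonempty and $\mathcal W_1$-compact, and $-M^{-1}\log Z\to F(\alpha)$ in probability. For every $\eta>0$ there is $c>0$ such that whp*
$$\pi\big(\mathcal W_1(\hat\nu,\mathcal O_\alpha)\ge\eta\big)\le e^{-cM}.$$

**Corollary 1.** *If $\alpha\ge\alpha_*$, then $F(\alpha)=\theta/\alpha$. If $\alpha>\alpha_*$, then $\mathcal O_\alpha=\{\mu\}$. If $\alpha<\alpha_*$, every minimizing pair satisfies $\mu(S)\le1-\kappa_p^{1/(d-1)}$.*

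The occupied fraction of the sphere therefore jumps at $\alpha_*$.

### 4.3 Condensation at Smaller Widths

**Theorem 3.** *Let $n\le M\le n\log n$ and $\rho=M/(n\log n)$. For every $\eta>0$ there is $N$, independent of $n$ and $M$, such that whp the following has posterior probability at least $1-e^{-M}$: some $N$ caps of radius $\rho$ contain all but $\eta M$ of the directions.*

All three theorems rest on a structural fact about ReLU features. Roughly, if a set of neurons has features close to a subspace of codimension $rn$, then their kinks avoid a fraction $r$ of input space. Proposition 2 in Appendix B.3 states this precisely, uniformly over all subspaces.

## 5 DISCUSSION

For the exact posterior, counting likelihood-flat directions underestimates the width needed for prior conformity by a factor of order $\log n$. Theorem 1 shows that the threshold $\alpha_*n\log n$ cannot be lowered, even by a constant factor.

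**Practical Considerations.** Gaussian-looking output weights do not certify a prior-like layer. For $n\ll M\ll n\log n$, they coexist with almost complete condensation of the directions. Angles between neurons within one posterior sample detect the difference.

**Limitations.** The results are asymptotic, and $\alpha_*$ is small. For $p=5$ it is at most $1/32$, so we make no prediction for benchmark-sized datasets. We treat bias-free two-layer networks with Gaussian inputs. We do not settle $p\le4$, $M<n$, the point $\alpha=\alpha_*$, or the marginal of a single direction below the threshold.

# Supplementary Materials

## A DEFINITIONS AND AUXILIARY RESULTS

Constants $c,C>0$ may depend on all fixed parameters, but not on $n$ or $M$. Inner products of functions on $\mathbb S$ are taken in $L^2(\mu)$. Caps are Euclidean balls intersected with $\mathbb S$, and $\hat x=x/|x|$.

The Funk transform $Rf(u)$ is the average of $f$ over $\mathbb S\cap u^\perp$. Equivalently, $\langle g,Rf\rangle=\int g(u)f(x)\,d\iota$, where $\iota$ is the uniform law on orthogonal pairs $(u,x)$. Thus $R$ is self-adjoint and $R1=1$. We use two published inequalities.

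- **Busemann's intersection inequality** (Busemann, 1953; for star bodies, Gardner, 2006, §9.4). For $f\ge0$, $\|Rf\|_{L^p}\le\|f\|_{L^{p/d}}$. This is the inequality for the body with radial function $f^{1/d}$, extended by density.
- **Matrix Khintchine inequality** (Tropp, 2015, Theorem 4.1.1). For symmetric $N\times N$ matrices $T_i$ and independent random signs, $\mathbb E\|\sum\pm T_i\|\le C\sqrt{\log 2N}\,\|\sum T_i^2\|^{1/2}$.

The second implies that, for at most $n$ independent, bounded, positive semidefinite random operators of rank at most $n^2$ on a Hilbert space,
$$\mathbb E\Big\|\sum T_i\Big\|\le2\Big\|\sum\mathbb ET_i\Big\|+C\log n\;\mathbb E\max_i\|T_i\|. \tag{3}$$
To see this, symmetrize and apply Khintchine on the span of the ranges, which has dimension at most $n^3$. Then use $\sum T_i^2\preceq\max\|T_i\|\sum T_i$, Cauchy–Schwarz and AM–GM.

Put $\Delta(x,x')=\sqrt{1-(x\cdot x')^2}$. This function is 1-Lipschitz in each argument on $\mathbb S$, and $\mu\{\Delta(x,\cdot)\le r\}\le Cr^d$. Since $d\ge4$, we have $\int\Delta(x,\cdot)^{-3}d\mu\le C$. For $0<\delta\le1/2$, let $h_x^\delta$ be the indicator of $\{u:|u\cdot x|\le\delta\}$, normalized to have integral one. Put $R_\delta f=\int h^\delta_xf(x)\,d\mu(x)$.

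**Lemma 1.**

*(a) There is $c_0>0$ such that, for $\delta',\delta''\le\delta$ and $\Delta=\Delta(x,x')$,*
$$\langle h_x^{\delta'},h_{x'}^{\delta''}\rangle=c_0/\Delta+O(\delta^2/\Delta^3).$$

*(b) On $L^2(\mu)$, $\|R_\delta-R\|\le C\delta$, the operator $R$ is compact, and $R^2$ has kernel $c_0/\Delta$.*

*(c) If $\mu(S)>0$ and $\iota(S\times Y)=0$, the density points of $S$ and of $Y$ form a free pair.*

*Proof.* (a) The projection of $\mu$ onto the plane of $x,x'$ has density $c(1-|z|^2)_+^{(d-3)/2}=c+O(|z|^2)$. The two slabs cut out a parallelogram of area $4\delta'\delta''/\Delta$ inside the disc of radius $2\delta/\Delta$. A slab of half-width $\delta'$ has measure $c'\delta'(1+O(\delta^2))$. Dividing gives the claim.

(b) By (a), for $\delta'\le\delta$ the operator $(R_\delta-R_{\delta'})^2$ has kernel $O(\delta^2/\Delta^3)$. Schur's test gives $\|R_\delta-R_{\delta'}\|\le C\delta$. Since $R_{\delta'}f\to Rf$ for continuous $f$, the operator $R$ is the norm limit of the Hilbert–Schmidt operators $R_\delta$. The kernel of $R^2$ follows from (a).

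(c) Suppose two density points are orthogonal, and let $A,A'$ be the caps of radius $r$ around them. Then $\iota(A\times A')\ge cr^{2d-1}$, while $R1_A,R1_{A'}\le Cr^{d-1}$. Hence
$$\iota(S\times Y)\ge cr^{2d-1}-Cr^{d-1}\big(\mu(A\setminus S)+\mu(A'\setminus Y)\big).$$
The bracket is $o(r^d)$, so the right side is positive for small $r$, a contradiction. ∎

For $q:\mathbb S\to[0,1]$, define $J_\alpha(S,q)$ by replacing $\mu(Y)$ with $\int q\,d\mu$.

**Lemma 2.** *If $\langle1_{S_j},Rq_j\rangle\to0$, then $\liminf J_\alpha(S_j,q_j)\ge F(\alpha)$. If also $J_\alpha(S_j,q_j)\to F(\alpha)$, a subsequence of $\mu_{S_j}$ converges weakly to an element of $\mathcal O_\alpha$.*

*Proof.* We may assume that the lower limit is finite. Pass to a subsequence attaining it, along which $1_{S_j}\to f$ and $q_j\to q$ weakly in $L^2$. Then $0\le f,q\le1$ and $\int f>0$. Compactness of $R$ gives $\langle f,Rq\rangle=0$.

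By Lemma 1(c), the density points of $\{f>0\}$ and $\{q>0\}$ form a free pair $(S,Y)$. It satisfies $\mu(S)\ge\int f$ and $\mu(Y)\ge\int q$. The limit is therefore at least $J_\alpha(S,Y)\ge F(\alpha)$. Equality forces $(S,Y)$ to be minimizing and $f=1_S$ almost everywhere. ∎

## B PROOFS AND DERIVATIONS

### B.1 Proof of Proposition 1

For a free pair, Hölder's and Busemann's inequalities give
$$\mu(S)=\langle R1_S,1_{Y^c}\rangle\le\mu(S)^{d/p}(1-\mu(Y))^{d/p}.$$
This is the first inequality, and the second is symmetric. The first implies $\log(1/\mu(S))\ge d\,\mu(Y)$, so $\kappa_p\le1/d$.

The double caps are free pairs of positive measure. For $\sin\vartheta=1/(\sqrt p\log p)$, we have $\mu(Y_\vartheta)\to1$ and $\log(1/\mu(S_\vartheta))=(\frac12+o(1))\,p\log p$. ∎

### B.2 Cancellation Between Different Inputs

Fix $0<\varepsilon<\min(1/12,\theta/6)$ and set
$$\delta=n^{-1/d-\varepsilon},\qquad t^2=n^{1-\varepsilon}\delta^3,\qquad L=\big\lceil \exp\sqrt{\log n}\,\big\rceil,\qquad e_n=(\log n)^{-p}.$$
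Fixed powers of $L$ are $n^{o(1)}$, and $L^{-1/4}=o(e_n)$.

Write $w=(v,w')\in\mathbb R\times\mathbb R^d$ and $\Omega=\{|w'|\ge1/L\}$. Put $z_i=x_i/x_{i1}=(1,z_i')$. The $z_i'$ have the standard multivariate Cauchy density, which is bounded. For $1\le l,l'\le L$, consider the tent function
$$\Lambda(v)=\frac{l'|v-l|+l|v+l'|}{l+l'}-|v|.$$
It is supported on $[-l',l]$, takes values in $[0,L]$, and is at least $1/2$ on $[-1/2,1/2]$. Put $\Lambda_i(w)=\Lambda(w\cdot z_i/\delta)$.

**Lemma 3.** *For large $n$, uniformly in $l,l'$,*
$$\mathbb E\sup_{\|B\|_{\rm op}\le1}\int_\Omega\Big|\sum_{i\ne j}B_{ij}\Lambda_i\Lambda_j\Big|\,d\gamma\le n^{1-c}\delta .$$

*Proof.* For every $k\in L^2(\mathbb R)$,
$$\int k(w\cdot z/\delta)^2d\gamma(w)\le\delta\|k\|_2^2,\qquad \sup_{w\in\Omega}\mathbb E_z\,k(w\cdot z/\delta)^2\le L\delta\|k\|_2^2. \tag{4}$$
The first bound uses $|z|\ge1$. The second holds because $w\cdot z$ is Cauchy with scale $|w'|$.

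*Step 1: Removing low frequencies.* Let $\xi_0=n^{-\varepsilon/2}$, and define the real function $g$ by $\widehat g=\widehat\Lambda\,1_{|\xi|>\xi_0}$. Since $|\widehat\Lambda|\le2L^2$,
$$\|\Lambda-g\|_2^2\le n^{o(1)}\xi_0,\qquad \|g\|_2+\|g\|_\infty\le n^{o(1)}.$$
The off-diagonal part of $B$ has norm at most 2. By (4) and Cauchy–Schwarz, replacing each $\Lambda_i$ by $g_i(w)=g(w\cdot z_i/\delta)$ changes the integral by at most $n^{1+o(1)}\delta\sqrt{\xi_0}$.

On $L^2(\Omega,\gamma)$, let $Q=\sum_{i\ne j}(g_ig_j)\otimes(g_ig_j)$. Then
$$\Big\|\sum_{i\ne j}B_{ij}g_ig_j\Big\|^2\le\|Q\|\,\|B\|_F^2\le n\|Q\|.$$
It remains to prove $\mathbb E\|Q\|\le n^{1-c}\delta^2$.

*Step 2: The mean operator.* Let $K=\mathbb E\,g_1\otimes g_1$. Then $K=TT^*$, where $Tf(w)=\mathbb E_z[g(w\cdot z/\delta)f(z')]$. Let $G$ be $f$ times the Cauchy density, so that $\|G\|^2_{L^2(\mathbb R^d)}\le C\,\mathbb Ef^2$. Fourier inversion gives
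$$Tf(v,w')=\frac1{2\pi}\int\delta\,\widehat g(\delta\xi)\,e^{i\xi v}\,\widehat G(-\xi w')\,d\xi .$$
Apply Plancherel in $v$, then substitute $\xi w'$ for $w'$ and apply it again:
$$\int_{\mathbb R^p}|Tf|^2dw=C\delta^{d+1}\|G\|_2^2\int|\widehat g(\xi)|^2|\xi|^{-d}d\xi .$$
The density of $\gamma$ is at most one, so
$$n\|K\|\le n^{1+o(1)}\delta^{d+1}\xi_0^{-d}=\delta\,n^{-d\varepsilon/2+o(1)}. \tag{5}$$

*Step 3: Decoupling.* Let $D_i$ be multiplication by $g_i$. For $\mathcal I\subset[n]$, put
$$K'=\sum_{j\notin\mathcal I}g_j\otimes g_j,\qquad Q_{\mathcal I}=\sum_{i\in\mathcal I}D_iK'D_i .$$
The operator $Q$ is four times the average of $Q_{\mathcal I}$ over all $\mathcal I$. We bound $Q_{\mathcal I}$ by three applications of (3).

First, (3)–(5) give $\mathbb E\|K'\|\le n^{o(1)}\delta$.

Second, let $K_1$ retain the $n^2$ largest eigenvalues of $K$. By (4),
$$\|K-K_1\|\le\frac{\operatorname{tr}K}{n^2}\le n^{-2+o(1)}\delta,\qquad \|\mathbb ED_jK_1D_j\|\le\|K\|\,\|\mathbb ED_j^2\|\le n^{o(1)}\delta\|K\|.$$
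Applying (3) to the operators $D_jK_1D_j$, and using $n\delta\ge1$, yields
$$\mathbb E\Big\|\sum_{j\notin\mathcal I}D_jKD_j\Big\|\le n^{o(1)}\big(n\delta\|K\|+\delta/n\big).$$

Third, condition on $(z_j)_{j\notin\mathcal I}$. The summands of $Q_{\mathcal I}$ are then independent, have rank at most $n$, and have mean $\sum_{j\notin\mathcal I}D_jKD_j$. Hence
$$\mathbb E\|Q_{\mathcal I}\|\le n^{o(1)}\big(n^2\delta\|K\|+\delta\big)\le n^{1-c}\delta^2,$$
by (5) and $n\delta\ge n^{2/3}$. ∎

### B.3 Features Close to a Subspace

For a subspace $V\subset\mathbb R^n$, define
$$S_V=\{u\in\mathbb S:\operatorname{dist}(\psi(u),V)\le t\}.$$

**Proposition 2.** *Whp, for every subspace $V$ there is a measurable $q:\mathbb S\to[0,1]$ with*
$$\int q\,d\mu\ge1-\frac{\dim V}n-e_n,\qquad \langle1_{S_V},Rq\rangle\le e_n .$$

*Proof.* None of the high-probability events below depends on $V$. Let $P$ be the orthogonal projection onto $V^\perp$. Its diagonal entries lie in $[0,1]$ and sum to $n-\dim V$. We obtain $q$ by smoothing them.

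*Step 1: Most points lie between two others.* Let $\mathcal C=\{w\ne0:\hat w\in S_V\}$ and
$$A_{l,l'}=\{w\in\Omega:\ |w|\le L,\ \ w,\ w-l\delta e,\ w+l'\delta e\in\mathcal C\},\qquad A=\bigcup_{1\le l,l'\le L}A_{l,l'} .$$
Let $E$ consist of the $w\in\mathcal C$ with $|w|\le L$ and $w-l\delta e\notin\mathcal C$ for all $1\le l\le L$. The $L$ translates $E-l\delta e$ are disjoint. Each has Gaussian measure at least $\gamma(E)/2$, because $L^2\delta\to0$. Thus $\gamma(E)\le2/L$.

The same argument applies in the opposite direction. Also $\gamma(\Omega^c)+\gamma\{|w|>L\}\le C/L$. Therefore
$$\gamma(\mathcal C\setminus A)\le C/L. \tag{6}$$

*Step 2: Second differences.* Since $\phi(v)=(v+|v|)/2$, the vector
$$\frac{l'\psi(w-l\delta e)+l\psi(w+l'\delta e)}{l+l'}-\psi(w)$$
has coordinates $\frac\delta2|x_{i1}|\Lambda_i(w)$. For $w\in A_{l,l'}$, its projection under $P$ has norm at most $4Lt$, by homogeneity of $\psi$. Expanding the squared norm gives
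$$\sum_iP_{ii}x_{i1}^2\Lambda_i^2\le64L^2n^{1-\varepsilon}\delta+\Big|\sum_{i\ne j}|x_{i1}|P_{ij}|x_{j1}|\Lambda_i\Lambda_j\Big|.$$
Whp $\max_ix_{i1}^2\le L$, so the matrix $(|x_{i1}|P_{ij}|x_{j1}|)$ has norm at most $L$. Apply Lemma 3, Markov's inequality and a union bound over the $L^2$ tents. Whp, for all $V,l,l'$,
$$\int_{A_{l,l'}}\sum_iP_{ii}x_{i1}^2\Lambda_i^2\,d\gamma\le n^{1-c}\delta. \tag{7}$$

*Step 3: From tents to slabs.* Call $i$ *regular* if $|x_{i1}|\ge1/L$ and $|\hat x_{i1}|\ge1/L$. Whp at most $Cn/L$ indices are not regular. Put
$$\delta'=\frac{\delta}{2L^2},\qquad h_i=h^{\delta'}_{\hat x_i},\qquad U=\frac1n\sum_{i\text{ regular}}P_{ii}h_i .$$
If $i$ is regular, $|w|\le L$ and $h_i(\hat w)\ne0$, then $|w\cdot z_i|\le\delta/2$. Hence $h_i(\hat w)\le CL^4\delta^{-1}x_{i1}^2\Lambda_i(w)^2$. Summing (7) over $l,l'$ gives
$$\int_AU(\hat w)\,d\gamma\le n^{-c}. \tag{8}$$

*Step 4: Smoothing.* Partition $\mathbb S$ into cells of diameter at most $1/L$ and measure at least $cL^{-d}$. By Chernoff's bound, whp each cell contains at most $1+1/L$ times its expected number of points $\hat x_i$. Let $k_i$ be the indicator of the cell of $\hat x_i$, normalized to have integral one. Put
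$$\tilde q=\frac1n\sum_{i\text{ regular}}P_{ii}k_i .$$
Then $0\le\tilde q\le1+1/L$ and $\int\tilde q\ge1-\dim V/n-C/L$.

With $\zeta_i=h_i-R_{\delta'}k_i$, we have, for every $V$,
$$\|U-R_{\delta'}\tilde q\|^2\le n^{-2}\sum_{i,j}|\langle\zeta_i,\zeta_j\rangle|.$$
The diagonal terms contribute at most $C/(n\delta')$.

For the other terms, draw $\tilde x_i$ uniformly from the cell of $\hat x_i$, independently given the inputs. Then $\zeta_i$ is the conditional mean of $h^{\delta'}_{\hat x_i}-h^{\delta'}_{\tilde x_i}$. Take $x'\in\{\hat x_j,\tilde x_j\}$ with $j\ne i$, and write $\Delta=\Delta(\hat x_i,x')$ and $\tilde\Delta=\Delta(\tilde x_i,x')$. Lemma 1(a) gives
$$\big|\langle h^{\delta'}_{\hat x_i}-h^{\delta'}_{\tilde x_i},h^{\delta'}_{x'}\rangle\big|\le\frac CL\big(\Delta^{-2}+\tilde\Delta^{-2}\big)+C\delta^2\big(\Delta^{-3}+\tilde\Delta^{-3}\big).$$
Each of the pairs $(\hat x_i,x')$ and $(\tilde x_i,x')$ has law $\mu\otimes\mu$. So $\mathbb E|\langle\zeta_i,\zeta_j\rangle|\le C/L$. By Markov's inequality, whp $\|U-R_{\delta'}\tilde q\|\le L^{-1/4}$ for all $V$.

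Combining this with (6), (8) and Lemma 1(b),
$$\langle1_{S_V},R\tilde q\rangle=\int_{\mathcal C}R\tilde q(\hat w)\,d\gamma\le n^{-c}+L^{-1/4}+C\delta+C/L\le e_n .$$
The function $q=\tilde q/(1+1/L)$ has both required properties. ∎

### B.4 Bounds on the Evidence

Let $\mathcal E$ be an event determined by the directions. Fix $k$ of the directions and a $k$-dimensional subspace $V$. Consider the prior probability that the other $M-k$ directions all lie in $S_V$ and $\mathcal E$ occurs. Let $P_k(\mathcal E)$ be its supremum over all such choices.

**Lemma 4.** *If $M=n^{1+o(1)}$ and $1\le\beta\le2$, then for large $n$,*
$$\mathbb E_{\rm prior}[H^\beta1_{\mathcal E}]\le\sum_{k=0}^n\binom Mk\,n^{-\beta(\theta-3\varepsilon)k}P_k(\mathcal E).$$

*Proof.* Scan the neurons in order. Select $m$ if $\psi(u_m)$ has distance greater than $t$ from the span of the previously selected features. Let $\mathcal I$ be the selected set and $V$ its final span. Then $\dim V=|\mathcal I|\le n$, and every unselected direction lies in $S_V$.

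The determinant of $I+b^2\Phi^\top\Phi$ is at least any principal minor of $b^2\Phi^\top\Phi$. By (1) and Gram–Schmidt,
$$H\le\prod_{m\in\mathcal I}(bt|w_m|)^{-1}.$$
Here $bt=n^{\theta-2\varepsilon+o(1)}$. Under the prior, norms are independent of directions, and $\mathbb E|w|^{-\beta}\le1$. Sum over $\mathcal I$ and condition on the selected directions, which determine $V$. ∎

**Lemma 5.** *Each of the following holds whp.*

*(a) $-\log Z\le Cn\log M$.*

*(b) If $M\le n\log n$ and $\rho=M/(n\log n)$, then $Z\ge(c\rho^d)^M$.*

*(c) If $M/(n\log n)\to\alpha\in(0,\infty)$ and $\eta>0$, then $-\log Z\le M(F(\alpha)+\eta)$.*

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Phi\Phi^\top$. Let $\mathbb E_S$ be the prior expectation given that all directions lie in $S$. By (1) and Jensen's inequality,
$$-\log Z\le Cn+M\log\frac1{\mu(S)}+\frac12\,\mathbb E_S\sum_j\log(1+b^2\lambda_j). \tag{9}$$
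Whp $\sum|x_i|^2\le Cn$. Then $\mathbb E_S\|\Phi\|_F^2\le CMn$, so each summand has expectation at most $C\log M$. Taking $S=\mathbb S$ proves (a).

For (b), let $S$ be the cap of radius $\rho$ around $e$, so $\mu(S)\ge c\rho^d$. If $|\hat x_{i1}|>\rho$, the sign of $u\cdot x_i$ is constant on $S$. These rows of $\Phi$ have rank at most $p$, and whp there are at most $Cn\rho$ other rows. The last term of (9) is thus at most $Cn\rho\log M\le C'M$.

For (c), take a free pair with $J_\alpha(S,Y)<F(\alpha)+\eta/2$. By inner regularity, we may assume that both sets are compact. Then $|u\cdot x|$ is bounded below on $S\times Y$. So $S$ splits into finitely many pieces on each of which the sign of $u\cdot x$ is constant, for every $x\in Y$. The rows with $\hat x_i\in Y$ therefore have bounded rank. Whp,
$$\operatorname{rank}\Phi\le k=(1-\mu(Y)+o(1))\,n,$$
and $k\ge cn$ by Proposition 1.

Next, partition $\mathbb S$ into $O(r^{-d})$ cells of diameter at most $r=(\log n/n)^{1/d}$, and pick a point in each. Define $\tilde\psi(w)_i=(w\cdot x_i)1\{\bar u\cdot x_i>0\}$, where $\bar u$ is the chosen point in the cell of $\hat w$. The resulting matrix $\tilde\Phi$ has rank at most $k_0=O(n/\log n)$.

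The signs of $\hat w\cdot x$ and $\bar u\cdot x$ differ only on two wedges of angle $O(r)$. Polar coordinates in the plane of $\hat w,\bar u$ give $\mathbb E(\psi(w)_i-\tilde\psi(w)_i)^2\le Cr^3|w|^2$. By Markov's inequality, whp
$$\mathbb E_S\|\Phi-\tilde\Phi\|_F^2\le Mnr^3\log n .$$

The first $k_0$ eigenvalues contribute $O(n)$ to (9). The others sum to at most $\|\Phi-\tilde\Phi\|_F^2$, and at most $k$ of them are nonzero. By concavity, they contribute at most
$$\frac k2\log\Big(1+\frac{b^2Mnr^3\log n}k\Big)=(\theta+o(1))\,k\log n .$$
Substituting in (9) proves (c). ∎

### B.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Lemma 2, applied to a minimizing sequence of free pairs, shows that $\mathcal O_\alpha$ is nonempty. Applied to sequences of minimizers, it gives compactness.

Work on the event of Proposition 2, and let $q_V$ be the function it provides. We have $k\le n=o(M)$ and $\sum_{k\le n}\binom Mk=e^{o(M)}$. Uniformly over $V$ of dimension $k$,
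$$n^{-\beta(\theta-3\varepsilon)k}\mu(S_V)^{M-k}\le\exp\Big(-M\Big[(1-o(1))\,J_{\alpha/\beta}(S_V,q_V)-\frac{6\varepsilon}\alpha-o(1)\Big]\Big). \tag{10}$$
By Lemma 2, $J_{\alpha/\beta}(S_V,q_V)\ge F(\alpha/\beta)-o(1)$ uniformly in $V$. Since $\varepsilon$ can be arbitrarily small, Lemma 4 yields
$$M^{-1}\log\mathbb E_{\rm prior}H^\beta\le-F(\alpha/\beta)+o_P(1). \tag{11}$$
The case $\beta=1$ and Lemma 5(c) give the limit of the evidence.

Now let $\mathcal E=\{\mathcal W_1(\hat\nu,\mathcal O_\alpha)\ge\eta\}$. There are two kinds of subspaces.

- If $\mathcal W_1(\mu_{S_V},\mathcal O_\alpha)\ge\eta/2$, Lemma 2 gives $J_\alpha(S_V,q_V)\ge F(\alpha)+\chi$ for large $n$. Here $\chi>0$ does not depend on $\varepsilon$.
- Otherwise, condition on the $M-k$ unfixed directions lying in $S_V$. They are then i.i.d. from $\mu_{S_V}$, and $\mathcal E$ forces their empirical distribution to be at least $\eta/3$ away from $\mu_{S_V}$. Hoeffding's inequality over a finite net of 1-Lipschitz functions bounds this probability by $e^{-\chi'M}$ for large $n$. Here $\chi'>0$ depends only on $\eta$ and $p$.

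Lemma 4 and (10) now give
$$Z\,\pi(\mathcal E)\le\exp\big(-M[F(\alpha)+\min(\chi,\chi')-6\varepsilon/\alpha-o(1)]\big).$$
Choose $\varepsilon$ small and divide by the bound of Lemma 5(c). ∎

*Proof of Corollary 1.* Every free pair satisfies $\mu(Y)\le\kappa_p\log(1/\mu(S))$, where the case $\mu(S)=1$ follows from Proposition 1. Hence
$$J_\alpha(S,Y)\ge\frac\theta\alpha+\Big(1-\frac{\alpha_*}\alpha\Big)\log\frac1{\mu(S)}.$$
The pair $(\mathbb S,\emptyset)$ has value $\theta/\alpha$. This proves the first two claims.

Let $\alpha<\alpha'<\alpha_*$, with minimizers $(S,Y)$ and $(S',Y')$. By the definition of $\kappa_p$, we have $F(\alpha')<\theta/\alpha'$. With $v=1-\mu(S')$, Proposition 1 gives
$$v\le\log\frac1{\mu(S')}<\frac\theta{\alpha'}\,\mu(Y')\le\frac\theta{\alpha'}\,v^d .$$
So $v>(\alpha'/\theta)^{1/(d-1)}$. Adding the inequalities $\alpha J_\alpha(S,Y)\le\alpha J_\alpha(S',Y')$ and $\alpha'J_{\alpha'}(S',Y')\le\alpha'J_{\alpha'}(S,Y)$ gives $\mu(S)\le\mu(S')$. Let $\alpha'\uparrow\alpha_*$. ∎

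### B.6 Proof of Theorem 3

Here $1/\log n\le\rho\le1$, so $e_n=o(\rho^d)$.

**Lemma 6.** *Let $q:\mathbb S\to[0,1]$ satisfy $\langle1_S,Rq\rangle\le e_n$ and $\int(1-q)\,d\mu\le\lambda\rho$, with $\lambda\ge1$. Then $\mu(S)\le C(\lambda\rho)^d$. For fixed $\lambda$ and $\chi>0$ and large $n$, some $N(\lambda,\chi)$ caps of radius $\rho$ cover $S$ up to measure $\chi\rho^d$.*

*Proof.* Let $S'\subset S$ have measure at least $2e_n$. Then $\mu(S')\le2\langle R1_{S'},1-q\rangle$. Cauchy–Schwarz and Lemma 1(b) give, for some $C_1\ge1$,
$$\mu(S')\le C_1\lambda\rho\,\sup_u\int_{S'}\frac{d\mu}{\Delta(u,\cdot)}.$$
Put $r=2C_1\lambda\rho$. The region $\Delta>r$ contributes at most $\mu(S')/2$ to the right side. For any set $E$, splitting at $\Delta=\mu(E)^{1/d}$ gives $\int_E\Delta^{-1}d\mu\le C\mu(E)^{1-1/d}$. Therefore
$$\mu(S')\le C\lambda\rho\,\sup_u\mu\big(S'\cap\{\Delta(u,\cdot)\le r\}\big)^{1-1/d}. \tag{12}$$
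Taking $S'=S$ proves the first claim, which is immediate if $\mu(S)<2e_n$.

For the second claim, repeatedly remove a cap of radius $\rho$ that contains more than $\zeta\rho^d$ of the remaining measure of $S$. This stops after at most $C\lambda^d/\zeta$ steps and leaves a set $S'$. The region $\{\Delta(u,\cdot)\le r\}$ is covered by $C\lambda^d$ caps of radius $\rho$. By (12),
$$\mu(S')\le\max\big(2e_n,\ C\lambda^d\zeta^{1-1/d}\rho^d\big).$$
Choose $\zeta$ small. ∎

*Proof of Theorem 3.* Let $\mathcal E$ be the event that no $N$ caps suffice, with $N$ chosen below. For $k\le n$, put $v=k/(n\rho)$, so that $k\log n=vM$. Proposition 2 and Lemma 6 give $\mu(S_V)\le C(1+v)^d\rho^d$ whenever $\dim V=k$.

We have $\theta-3\varepsilon\ge\theta/2$, and $\rho^{-dk}\le n^{\theta k/4}$ for large $n$. By Lemma 5(b), the $k$-th term of Lemma 4 with $\beta=1$, divided by $Z$, is at most
$$\binom Mk\big[C(1+v)^de^{-\theta v/4}\big]^M .$$
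Choose a constant $\lambda$ so large that the terms with $1+v>\lambda$ sum to at most $e^{-2M}$.

The remaining terms have $k\le\lambda M/\log n\le\eta M/2$. Take $N=N(\lambda,\chi)$ with $\chi<1$. On $\mathcal E$, at least $\eta M/2$ unfixed directions fall in the uncovered part of $S_V$, which has measure at most $\chi\rho^d$. Thus
$$P_k(\mathcal E)\le2^M\chi^{\eta M/2}(C\lambda^d\rho^d)^{M-k}.$$
After division by $Z$, these terms sum to at most $(C\lambda^d\chi^{\eta/2})^M$. This is at most $e^{-2M}$ for small $\chi$. ∎

### B.7 Proof of Theorem 1

*Part 3.* Put $G=b^2\Phi^\top\Phi$ and $\Pi=G(I+G)^{-1}$. Given $W$, the vector $a$ is Gaussian with covariance $I-\Pi$ and mean $\bar a=(I+G)^{-1}b\Phi^\top y$. We have $\Pi\succeq0$, $\operatorname{tr}\Pi\le n$ and $|\bar a|\le|y|/2$. By exchangeability,
$$\mathbb E_\pi\sum_{m\le j}(\bar a_m^2+\Pi_{mm})\le Cjn/M\to0 .$$
So the conditional law of $(a_m)_{m\le j}$ given $W$ approaches $\mathcal N(0,I_j)$ in expected total variation.

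*Part 1.* It suffices to show $\mathrm{KL}(\pi_W\|\gamma^{\otimes M})=o_P(M)$. Indeed, relative entropy with respect to a product measure is superadditive. By exchangeability, the relative entropy of $(w_1,\dots,w_j)$ is then at most $\mathrm{KL}/\lfloor M/j\rfloor=o_P(1)$. Pinsker's inequality and the conditional statement in part 3 give conformity.

If $\alpha=\infty$, then $H\le1$ and Lemma 5(a) give $\mathrm{KL}\le-\log Z\le Cn\log M=o(M)$ whp.

If $\alpha_*<\alpha<\infty$, choose $\beta\in(1,2]$ with $\alpha/\beta\ge\alpha_*$. Jensen's inequality, (11) and Theorem 2 give
$$\mathrm{KL}\le\frac1{\beta-1}\log\frac{\mathbb E_{\rm prior}H^\beta}{Z^\beta}\le\frac M{\beta-1}\big(\beta F(\alpha)-F(\alpha/\beta)+o_P(1)\big).$$
By Corollary 1, $\beta F(\alpha)=\beta\theta/\alpha=F(\alpha/\beta)$. The right side is therefore $o_P(M)$.

For Remark 2, suppose $\theta\le0$. The case $\alpha=\infty$ and part 3 did not use the sign of $\theta$. If $0<\alpha<\infty$, the proof of Lemma 5(c) with the pair $(\mathbb S,\emptyset)$ gives $-\log Z=o_P(n\log n)$. Again $\mathrm{KL}\le-\log Z=o_P(M)$.

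*Part 2.* We first find $\eta>0$ such that whp $\pi(\mathcal W_1(\hat\nu,\mu)\ge\eta)\ge1/2$. If $\alpha>0$, this follows from Theorem 2, because $\mathcal O_\alpha$ is compact and excludes $\mu$ by Corollary 1. If $\alpha=0$, Theorem 3 puts half the mass of $\hat\nu$ within $\rho\to0$ of $N$ points. Choose $r$ so that any $N$ caps of radius $r$ have total measure at most $1/4$. Then $\mathcal W_1(\hat\nu,\mu)\ge r/8$ for large $n$.

Let $\mathcal G$ be a finite $\eta/2$-net, in the supremum norm, of the 1-Lipschitz functions with $\mu$-mean zero. Then
$$\frac{\eta^2}8\le\mathbb E_\pi\sum_{g\in\mathcal G}\Big(\int g\,d\hat\nu\Big)^2=\mathbb E_\pi\sum_{g\in\mathcal G}g(u_1)g(u_2)+O(1/M).$$
The fixed bounded function $\sum_gg(u_1)g(u_2)$ has mean zero under $\mu\otimes\mu$. The total variation distance is therefore bounded below. ∎
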